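\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\At}{\tilde{A}_t}

\title{Is a Gaussian Approximation Necessary?\\ A Short Proof of Edge-Flip Posterior Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Shen base their theory of unconditional graph diffusion on one theorem: when each of $M$ potential edges is flipped with probability $\beta_t$, the posterior variance of the flip rate, given the number of flips, is $\beta_t(1-\beta_t)/M+o(M^{-1})$. Their proof invokes Laplace's method and the Bernstein--von Mises theorem. We prove the theorem, with its sharp constant, from Hoeffding's inequality, the variance of a Beta distribution, and one pointwise inequality. No rescaling, Taylor expansion or limit law is needed, and the prior density need only be continuous and positive at $\beta_t$. For graphs of bounded average degree, the same argument gives the rate $O(M^{-1})$ when only the noisy graph is observed. In that setting we also show that some hypothesis on the graphs is necessary and that the constant can change.
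\end{abstract}

\section{Introduction}\label{sec:intro}

A graph diffusion model learns to undo random corruptions of a graph, and its denoiser is usually told how much noise was applied. Li and Shen~\citep{lishen} argue that this input can be dropped. Their main theorem, Edge-Flip Posterior Concentration (EFPC), says that the posterior variance of the flip rate is inversely proportional to the number of potential edges. Their single-step and multi-step error bounds are built on it.

They prove EFPC by computing the variance for Beta priors and then treating a general prior through a Gaussian approximation. That second stage carries the difficulty. It also needs more than the usual Bernstein--von Mises theorem, since convergence in total variation does not imply convergence of variances. Yet EFPC concerns one number, which is known exactly for the flat prior. This raises the question: \textbf{\textit{Can the general case be read off from the flat prior, without finding the shape of the posterior?}}

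It can. A variance is a minimum of integrals of nonnegative functions, so a pointwise comparison of two densities passes directly to their variances. Near $\beta_t$ the prior is almost constant, and away from $\beta_t$ the likelihood is negligible. These observations prove the precise form of EFPC~\citep[Theorem~B.1]{lishen} in full, under a weaker hypothesis, in two short steps. A third step treats the posterior given the noisy graph alone, which is mentioned in~\citep[Theorem~4.1]{lishen} but is not covered by the proof there.

\section{Related Work}\label{sec:related}

{\bf Posterior Asymptotics.}
Given the flip count, EFPC is a classical fact about a binomial parameter. Gaussian approximation of such posteriors goes back to Laplace, Bernstein and von Mises; see~\citep[Chapter~10]{vdv}, and~\citep{johnson} for posterior moments. The shortest earlier proof we know is Laplace's method made rigorous. One rescales by $\sqrt M$, expands the log-likelihood, bounds its tails, applies dominated convergence to three integrals, and evaluates their Gaussian limits. Our proof keeps a tail bound and replaces the other steps by the Beta variance formula and one inequality.

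{\bf Comparison with the Flat Prior.}
Both ideas behind the proof are old. Replacing a locally constant prior by a flat one is the principle of stable estimation of Edwards, Lindman and Savage~\citep{els}. Transferring a quantity between comparable measures by writing it as a minimum is the device behind the Holley--Stroock perturbation lemma~\citep{hs}. Our contribution is to combine them so as to obtain the sharp constant directly, and to apply the comparison to Beta mixtures. In related work, Stein's method has been used to bound the Wasserstein distance to the flat-prior posterior~\citep{lrs} and to bound variances under conjugate priors~\citep{dgls}.

{\bf Blind Denoising.}
For Gaussian noise, Sun et al.~\citep{sun} study the effect of removing noise conditioning. Kadkhodaie et al.~\citep{kpcs} prove that the posterior of the noise level concentrates for data of low intrinsic dimension, and Z.~Shen~\citep{shen} finds minimax rates. Both~\citep{shen} and~\citep{chavez} use the norm of the noisy sample as an estimator. The number of noisy edges plays the same role below.

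\section{Problem Setting and Preliminaries}\label{sec:setup}

\paragraph{Forward Process.}
The clean graph has $n$ nodes, edge set $E$ and adjacency matrix $A_0\sim p_{\mathrm{data}}$. The noisy graph $\At$ is obtained by flipping each of the $M=\binom n2$ node pairs independently with probability $\beta_t\in[0,1]$. As in~\citep[Theorem~B.1]{lishen}, $\beta_t$ is the total flip probability between $A_0$ and $\At$. Let $K\sim\mathrm{Bin}(M,\beta_t)$ be the number of flips, and let $N$ be the number of edges of $\At$.

\paragraph{Posterior Distributions.}
The observer models the rate as a random variable $\beta$, independent of $A_0$, with probability density $\pi$ on $[0,1]$. If $k(a)$ denotes the number of pairs on which a graph $a$ differs from $\At$, then
\begin{equation}\label{eq:post}
p(b\mid K)\propto\pi(b)\,b^K(1-b)^{M-K},\qquad
p(b\mid\At)\propto\pi(b)\sum_a p_{\mathrm{data}}(a)\,b^{k(a)}(1-b)^{M-k(a)}.
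\end{equation}
Limits are taken as $n\to\infty$ with $\pi$ and $\beta_t$ fixed. We write $\Var(q)$ for the variance of a probability density $q$.

\paragraph{Two Standard Facts.}
For $0\le k\le M$, the $\mathrm{Beta}(k+1,M-k+1)$ density, its mean and its variance are
\begin{equation}\label{eq:beta}
q_k(b)=(M+1)\binom Mk b^k(1-b)^{M-k},\qquad
m_k=\frac{k+1}{M+2},\qquad
\Var(q_k)=\frac{m_k(1-m_k)}{M+3}.
\end{equation}
Hoeffding's inequality~\citep{hoeffding} states that, for $b\in[0,1]$ and $\delta>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\,|\mathrm{Bin}(M,b)/M-b|\ge\delta\,\bigr]\le2e^{-2M\delta^2}.
\end{equation}

\section{Key Theoretical Results}\label{sec:theory}

\paragraph{Roadmap.}
We first state EFPC, whose proof is the subject of this paper. We then record the two error bounds that Li and Shen place after it. Their arguments for those bounds are already short, and we claim no simplification of them.

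\paragraph{Assumptions.}
The numbering follows~\citep{lishen}.
\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=*,itemsep=2pt]
\item \textbf{Degree Condition.} Every graph in the support of $p_{\mathrm{data}}$ has average degree at most a constant $d$.
\item \textbf{Lipschitz Target.} The target $\mu_b=\E[A_0\mid\At,\beta=b]$ satisfies $\|\mu_b-\mu_{b'}\|_F\le L|b-b'|$ for all $b,b'$, with $L$ a constant.
\item \textbf{Prior Regularity.} The density $\pi$ is continuous and positive at $\beta_t$.
\end{enumerate}
Assumption A3 is weaker than its counterpart in~\citep{lishen}, which asks for positivity and a continuous derivative throughout $(0,1)$. Assumption A1 covers bounded maximum degree. It also covers graphs in which the fraction of nodes of degree $j\ge1$ is at most a constant times $j^{-\alpha}$, with $\alpha>2$. Power laws that hold only on average over $p_{\mathrm{data}}$ are treated at the end of Appendix~\ref{app:efpc}.

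\subsection{Edge-Flip Posterior Concentration (EFPC)}

\begin{theorem}[EFPC]\label{thm:efpc}
Assume A3. Outside an event of probability at most $2e^{-2\sqrt M}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Given the flip count,
\[
\Var(\beta\mid K)=\frac{\beta_t(1-\beta_t)}{M}+o(M^{-1}).
\]
\item If A1 also holds, then $\Var(\beta\mid\At)=O(M^{-1})$. More precisely,
\[
\beta_t(1-\beta_t)-o(1)\;\le\;M\Var(\beta\mid\At)\;\le\;\beta_t(1-\beta_t)+\frac{d^2}{2}+o(1).
\]
\end{enumerate}
The error terms are bounded by deterministic sequences that depend only on $\pi$, $\beta_t$ and, in (b), $d$.
\end{theorem}

The exceptional probabilities are $o(M^{-1})$ and summable in $n$, and the variances are at most $1$. Both conclusions therefore hold in probability, in expectation and almost surely.

Under the flat prior, the two posteriors are a Beta density and a mixture of Beta densities, so their variances are explicit. Changing the prior to $\pi$ multiplies each density by $1+o(1)$, up to an error of negligible mass. The complete proof is in Appendix~\ref{app:efpc}.

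The main text of~\citep{lishen} writes both the rate and the sharp constant for $p(\beta\mid\At)$, citing only prior regularity. Read literally, those assertions are false, which explains the form of part~(b).

\begin{proposition}[Limits of Inference from the Noisy Graph]\label{prop:limits}
Let $\pi$ be uniform.
\begin{enumerate}[label=(\roman*)]
\item Without A1, it is possible that $\Var(\beta\mid\At)=1/12$ for every $n$.
\item There is a distribution on graphs of maximum degree at most $1$ and a rate $\beta_t\in(0,1)$ for which $M\Var(\beta\mid\At)$ does not converge in probability to $\beta_t(1-\beta_t)$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:limits} and are not used elsewhere.

\subsection{Edge-Target Deviation Bound (ETDB)}

Let $\bar\mu=\E[A_0\mid\At]$ be the target of a denoiser that is not given the noise level.

\begin{corollary}[ETDB]\label{cor:etdb}
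Assume A1--A3. Outside the exceptional event of Theorem~\ref{thm:efpc},
\[
\E\bigl[\|\mu_\beta-\bar\mu\|_F^2\bigm|\At\bigr]=O(M^{-1}).
\]
Moreover, $\E\|\mu_{\beta_t}-\bar\mu\|_F^2=O(M^{-1})$ under the forward process with rate $\beta_t$.
\end{corollary}

These targets are conditioned on $\At$, so it is part~(b) of EFPC that is needed (proof in Appendix~\ref{app:down}).

\subsection{Multi-Step Denoising Error Propagation (MDEP)}

\begin{proposition}[MDEP, after~\citep{lishen}]\label{prop:mdep}
Run a conditional and an unconditional sampler for $T$ steps from the same state, with outputs $A_0^*$ and $\hat A_0$. Suppose that each conditional update is $(1+\eta)$-Lipschitz in Frobenius norm, where $\eta\ge0$. Suppose also that the two updates differ by at most $\Delta$ at each state of the unconditional trajectory. Then
\[
\|A_0^*-\hat A_0\|_F\le\Delta\sum_{j=0}^{T-1}(1+\eta)^j\le Te^{\eta T}\Delta .
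\]
In particular, the error is $O(T/M)$ when $\Delta=O(M^{-1})$ and $\eta T=O(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:down}, and the last two conditions are discussed in Appendix~\ref{app:limitations}.

\section{Conclusion}

EFPC does not need a Gaussian approximation. Its constant is already present in the variance of a Beta distribution, and a pointwise comparison carries it to every prior that is continuous and positive at the true rate. The comparison uses nothing about the shape of the likelihood beyond a tail bound, so it also applies when the clean graph is sparse and unobserved.

\appendix

\section{Detailed Proof for Edge-Flip Posterior Concentration (EFPC)}\label{app:efpc}

\begin{proof}[Proof of Theorem~\ref{thm:efpc}]
Steps 1 and 2 prove part (a), and Step 3 proves part (b). Put
\[
\delta=M^{-1/4},\qquad
I=\{b\in[0,1]:|b-\beta_t|\le3\delta\},\qquad
\tau=2(M+1)e^{-2\sqrt M}=o(M^{-1}).
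\]
By~\eqref{eq:hoeffding}, we have $|K/M-\beta_t|\le\delta$ outside an event of probability at most $2e^{-2\sqrt M}$. Assume this from now on, and let $n$ be large.

\medskip\noindent\textbf{Step 1: The Flat Prior.}
Let $|k/M-\beta_t|\le2\delta$. Then
\begin{equation}\label{eq:flat}
M\Var(q_k)=\beta_t(1-\beta_t)+O(\delta),\qquad q_k\le\tau\ \text{ outside } I.
\end{equation}
The first claim is immediate from~\eqref{eq:beta}. The second follows from~\eqref{eq:hoeffding}, because $q_k(b)=(M+1)\Pr[\mathrm{Bin}(M,b)=k]$ and $|k/M-b|\ge\delta$ for $b\notin I$.

\medskip\noindent\textbf{Step 2: Changing the Prior.}
Let $q$ be any probability density on $[0,1]$ with $q\le\tau$ outside $I$. Put $w=\pi/\pi(\beta_t)$ and $\varepsilon=\sup_I|w-1|$, so that $\varepsilon\to0$ by A3. Looking separately inside and outside $I$ gives
\[
|wq-q|\le\varepsilon q+\tau(w+1).
\]
With $C=\int_0^1(w+1)=1+1/\pi(\beta_t)$, every measurable $f:[0,1]\to[0,1]$ therefore satisfies
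\begin{equation}\label{eq:compare}
(1-\varepsilon)\int fq-C\tau\;\le\;\int fwq\;\le\;(1+\varepsilon)\int fq+C\tau .
\end{equation}
Taking $f=1$ shows that $Z=\int wq$ tends to $1$. Let $p=wq/Z$, the density proportional to $\pi q$. Take $f(b)=(b-c)^2$ and minimize each of the three expressions over $c\in[0,1]$:
\[
(1-\varepsilon)\Var(q)-C\tau\;\le\;Z\Var(p)\;\le\;(1+\varepsilon)\Var(q)+C\tau .
\]
Hence, uniformly in $q$,
\begin{equation}\label{eq:transfer}
M\Var(p)=(1+o(1))\,M\Var(q)+o(1).
\end{equation}
For $q=q_K$, the density $p$ is the posterior given $K$. So \eqref{eq:flat} and \eqref{eq:transfer} prove (a).

\medskip\noindent\textbf{Step 3: Observing Only the Noisy Graph.}
By~\eqref{eq:post}, the posterior given $\At$ is proportional to $\pi q$, where $q=\sum_k\lambda_kq_k$ and $\lambda$ is the probability vector with
\[
\lambda_k\propto\binom Mk^{-1}\sum_{a:\,k(a)=k}p_{\mathrm{data}}(a).
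\]
By A1, each possible clean graph has at most $s=dn/2$ edges. Every $k$ with $\lambda_k>0$, including $K$, therefore satisfies $|k-N|\le s$. It follows that $|k-K|\le2s\le\delta M$, so \eqref{eq:flat} applies to every component of $q$. In particular $q\le\tau$ outside $I$, and Step 2 applies. The law of total variance gives
\[
\Var(q)=\sum_k\lambda_k\Var(q_k)+\frac{\Var_\lambda(k)}{(M+2)^2},\qquad 0\le\Var_\lambda(k)\le s^2 .
\]
Since $s^2/M\to d^2/2$, equations \eqref{eq:flat} and \eqref{eq:transfer} yield
\begin{equation}\label{eq:blind}
M\Var(\beta\mid\At)=\beta_t(1-\beta_t)+\frac{\Var_\lambda(k)}{M}+o(1),
\end{equation}
and (b) follows.
\end{proof}

\subsection*{Extension: Averaged Noise Levels and Power Laws}

Suppose instead that the true rate is drawn from the prior, as it is during training. The prior may now be any distribution on $[0,1]$, and $p_{\mathrm{data}}$ is arbitrary. Given $(A_0,\beta)$, the statistic $N/M$ has mean $\beta+(1-2\beta)|E|/M$ and variance $\beta(1-\beta)/M$. The posterior mean minimizes mean squared error, so
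\[
\E\Var(\beta\mid\At)\le\E(\beta-N/M)^2\le\frac1{4M}+\frac{\E|E|^2}{M^2}.
\]
Let $D$ be the degree of a uniformly random node of $A_0$, and suppose only that $\Pr[D=j]=O(j^{-\alpha})$ uniformly in $n$, with $\alpha>2$. By Jensen's inequality, the last term is at most $\E D^2/(n-1)^2$. As $D<n$, the whole bound is $O(M^{-\min\{1,(\alpha-1)/2\}})$, with an extra factor $\log M$ at $\alpha=3$. In this averaged sense it improves on the rate $\tilde O(M^{-(\alpha-2)/(\alpha-1)})$ proposed heuristically in~\citep[Appendix~F]{lishen}, because $(\alpha-1)^2>2(\alpha-2)$.

\section{Detailed Proofs for ETDB and MDEP}\label{app:down}

\begin{proof}[Proof of Corollary~\ref{cor:etdb}]
Let $m=\E[\beta\mid\At]$. Since $\bar\mu$ is the posterior mean of $\mu_\beta$,
\[
\E\bigl[\|\mu_\beta-\bar\mu\|_F^2\bigm|\At\bigr]
\le\E\bigl[\|\mu_\beta-\mu_m\|_F^2\bigm|\At\bigr]
\le L^2\Var(\beta\mid\At).
\]
Theorem~\ref{thm:efpc}(b) gives the first claim.

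For the second, Jensen's inequality gives $\|\mu_{\beta_t}-\bar\mu\|_F^2\le L^2\,\E[(\beta-\beta_t)^2\mid\At]$. On the exceptional event this is at most $L^2$. Outside it, apply \eqref{eq:compare} with $f(b)=(b-\beta_t)^2$ to the mixture of Step 3. Its components satisfy $|m_k-K/M|\le(2s+1)/M$, so
\begin{align*}
\E[(\beta-\beta_t)^2\mid\At]
&\le(1+o(1))\sum_k\lambda_k\bigl[\Var(q_k)+(m_k-\beta_t)^2\bigr]+O(\tau)\\
&=O\bigl(M^{-1}+(K/M-\beta_t)^2\bigr).
\end{align*}
Now take expectations and use $\E(K/M-\beta_t)^2\le1/(4M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mdep}]
This is the recursion of~\citep{lishen}. Let $e_j$ be the distance between the samplers after $j$ steps. Then $e_0=0$, and the triangle inequality gives $e_{j+1}\le(1+\eta)e_j+\Delta$. The bound follows by induction.
\end{proof}

\section{Detailed Proof for the Limits of Inference from the Noisy Graph}\label{app:limits}

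\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $A_0$ be uniform over all graphs on $n$ nodes. Then $\At$ is uniform for every flip rate, so the posterior equals the prior.

(ii) Let $n$ be even. Let $A_0$ be the empty graph or a uniformly random perfect matching, each with probability $1/2$. Suppose that $M\Var(\beta\mid\At)\to\beta_t(1-\beta_t)$ in probability for every $\beta_t\in(0,1)$. We construct a test that detects the matching, and then show that no such test exists.

\medskip\noindent\textbf{Step 1: A Test.}
When the true rate is drawn from the uniform prior, $\lambda$ is the conditional law of $K$ given $\At$. Put $\hat K=\E[K\mid\At]$. By~\eqref{eq:blind}, the quantity $\Var_\lambda(k)/M$, which is at most $1$, tends to zero in probability at every rate in $(0,1)$. Bounded convergence gives $\E(K-\hat K)^2=o(n^2)$. We may therefore choose $b=b_n\in[1/4,1/3]$ with $\E[(K-\hat K)^2\mid\beta=b]=o(n^2)$.

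At rate $b$, let $P$ and $Q$ be the laws of $\At$ for the empty graph and for the random matching. In the first case $N-K=0$. In the second, $N-K=n/2-2F$, where $F\sim\mathrm{Bin}(n/2,b)$ counts the flipped matching edges. Here $N-K$ has mean at least $n/6$ and variance $O(n)$. Thus the event $S=\{N-\hat K>n/12\}$, which depends only on $\At$, satisfies $P(S)\to0$ and $Q(S)\to1$.

\medskip\noindent\textbf{Step 2: A Second-Moment Bound.}
We use the standard overlap computation for planted structures; compare~\citep{abdl,aalrs}. For one planted edge, the likelihood ratio has mean $1$ and second moment $1+\chi$ under $P$, where $\chi=(1-2b)^2/(b(1-b))\le4/3$. Let $J$ be the number of edges shared by two independent uniform perfect matchings. A given set of $j$ disjoint edges lies in such a matching with probability $\prod_{i<j}(n-2i-1)^{-1}$. Hence
\[
\E_P\Bigl(\frac{dQ}{dP}\Bigr)^2=\E(1+\chi)^J
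=\sum_{j=0}^{n/2}\frac{\chi^j}{j!}\prod_{i=0}^{j-1}\frac{n/2-i}{n-2i-1}\le e^{\chi}.
\]
By Cauchy--Schwarz, $Q(S)^2\le e^{4/3}P(S)$, which contradicts Step 1.
\end{proof}

\section{Limitations}\label{app:limitations}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Scope.} We treat independent edge flips, the setting of EFPC. We do not address the correlated-flip extension or the coupled structure--feature model of~\citep{lishen}.
\item \textbf{The Lipschitz hypothesis.} As in~\citep{lishen}, ETDB assumes A2. We do not derive it from the data distribution. EFPC does not use it.
\item \textbf{The multi-step rate.} ETDB bounds a squared error, so it supplies a root-mean-square deviation of $O(M^{-1/2})$. The condition $\Delta=O(M^{-1})$ is therefore a separate hypothesis. Also, the geometric sum in MDEP is attained by the scalar updates $x\mapsto(1+\eta)x$ and $x\mapsto(1+\eta)x+\Delta$. For fixed $\eta>0$ and unbounded $T$, the hypotheses of Proposition~\ref{prop:mdep} thus do not give the linear growth asserted in~\citep{lishen}. We claim it only when $\eta T=O(1)$.
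\end{itemize}

\end{document}
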